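# On the Uniqueness of FROG CRAB

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard method for characterizing attosecond pulses is Frequency-Resolved Optical Gating for Complete Reconstruction of Attosecond Bursts (FROG CRAB). It records the power spectra of an unknown pulse multiplied by delayed copies of an unknown phase gate, which is produced by a laser field. Bendory, Sidorenko and Eldar raised the question of uniqueness for this method, to which the known theorems for generic signals do not apply. We prove uniqueness in the continuous-time model. For laser fields of finite duration, *every* finite-energy pulse is determined, together with the gate, up to global phases and a common time shift. For fields with exponentially decaying tails, the same holds for every pulse whose Fourier transform is not real-analytic, hence for every band-limited pulse, and also for pulses of Gaussian type. For pulses of finite duration, no decay rate of the field is needed. No additional measurements are used.

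## I. Introduction

Optical detectors record intensities, so the phase of a field has to be inferred. In one dimension this *phase retrieval* problem is underdetermined, since many unrelated signals share the same Fourier magnitude [1]. Practical methods therefore collect redundant data. Frequency-Resolved Optical Gating (FROG) multiplies a laser pulse by a delayed gate and records a power spectrum at each delay [2].

For femtosecond pulses, the gate is usually a replica of the pulse and the product is formed by second harmonic generation (SHG). Attosecond pulses lie in the extreme ultraviolet, where this is impractical. Instead, the pulse ionizes atoms while a laser field modulates the phase of the emitted electrons. This method, FROG CRAB, is due to Mairesse and Quéré [3]. Both the pulse and the phase gate are unknown, and both are estimated by iterative algorithms [3], [4]. Such an estimate is meaningful only if no essentially different pair explains the same data.

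The uniqueness theory of FROG has concentrated on other gates. Seifert, Stolz and Tasche studied blind FROG, in which two unknown pulses gate each other, and found nontrivial ambiguities [5]. Bendory, Sidorenko and Eldar considered almost all discrete band-limited signals with known power spectra, and closed their letter by pointing to FROG CRAB as an important further case [6]. Later work showed that three delays determine a generic band-limited signal in SHG FROG [7]; see also [8], and [9] for convex recovery.

When the signal and the window are both unknown, uniqueness is known for generic discrete pairs [10], [11], and for random masks under a prior constraint on the mask phase [12]. Statements about generic pairs give no information on FROG CRAB, because gates of constant modulus form a set of measure zero. We know of no published uniqueness theorem for this model.

This paper proves such a theorem. Its hypotheses are explicit, and it has no exceptional set of signals. In its first case the pulse is an arbitrary element of $L^2$, with no condition on its support, bandwidth, smoothness or zeros. The other cases allow laser fields with infinite tails, such as Gaussian and hyperbolic secant envelopes.

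Section II formulates the problem and Section III states the result. The proof occupies Section IV, and Section V discusses what remains open.

## II. Model and Background

We write $\hat h(\omega)=\int h(t)e^{-i\omega t}dt$. A *pulse* is a nonzero function $f\in L^2(\mathbb R)$, and $F=\hat f$. A *gate* is a function $G=e^{i\phi}$, where $\phi$ is real, Lipschitz and non-constant, and $\phi'\in L^1(\mathbb R)$. The *FROG CRAB trace* of the pair $(f,G)$ is

$$
Z(\omega,\tau)=\left|\int f(t)\,G(t-\tau)\,e^{-i\omega t}\,dt\right|^2,\qquad \omega,\tau\in\mathbb R, \tag{1}
$$

where the transform is taken in the $L^2$ sense for each $\tau$.

This is the usual model, in which the gate is evaluated at a central electron momentum $p$ [3], [4]. The function $f$ is the electron wave packet created by the attosecond pulse. In atomic units $\phi'=p\mathcal A+\mathcal A^2/2$, where $\mathcal A$ is the vector potential of the laser.

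A gate has *finite duration* if $\phi'$ has compact support. It *decays exponentially* if $\phi'(t)=O(e^{-\eta|t|})$ for some $\eta>0$. The limits $G(-\infty)$ and $G(+\infty)$ may differ. A pulse has *finite duration* if it has compact support, and it *decays exponentially* if $e^{\eta|t|}f\in L^2$ for some $\eta>0$.

The two-dimensional Fourier transform of a spectrogram is the product of the ambiguity functions of its two signals. For a known gate, recovery is therefore a deconvolution [13]. Here neither factor is known, and the task is to show that the product can be split in only one way.

## III. Uniqueness Result

We begin with the operations that leave the trace unchanged. The following facts are well known, and a proof is included in the Appendix.

**Proposition 1.** *The following pairs have the same trace as $(f,G)$:*

1. *$(e^{i\psi_1}f,\,e^{i\psi_2}G)$ for $\psi_1,\psi_2\in\mathbb R$;*
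2. *$(f(\cdot-t_0),\,G(\cdot-t_0))$ for $t_0\in\mathbb R$.*

*If the condition $\phi'\in L^1$ is replaced by $2\pi/\Omega$-periodicity of $\phi$, then the trace is also unchanged when $F$ is multiplied by any $\Omega$-periodic function of modulus one.*

We call 1 and 2 the *trivial ambiguities*, and we call two pairs *equivalent* if they are related by them. The last assertion shows that a continuous-wave laser leaves an infinite-dimensional family of solutions. A pulsed laser behaves very differently.

**Theorem 2.** *Let $(f,G)$ and $(\tilde f,\tilde G)$ have the same FROG CRAB trace. Then they are equivalent, provided that one of the following holds.*

- **(a)** *Both gates have finite duration.*
- **(b)** *Both gates decay exponentially, and $F$ does not agree almost everywhere with a real-analytic function on $\mathbb R$.*
- **(c)** *Both gates and $f$ decay exponentially, $F$ is entire, and $e^{N|\omega|}F\in L^2(\mathbb R)$ for all $N$.*
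- **(d)** *Both pulses have finite duration.*

In (a) both pulses are arbitrary. In (b) and (c) nothing is assumed about the competing pulse $\tilde f$. In (d) both gates are arbitrary.

Case (c) covers finite sums of shifted, modulated and chirped Gaussian or Hermite–Gaussian pulses, as well as Gaussian spectra with second- and third-order dispersion. In contrast with SHG FROG, there is no ambiguity in the direction of time, or in the relative phases of well-separated components.

**Corollary 3.** *Among pairs with exponentially decaying gates, the trace determines $(f,G)$ up to trivial ambiguities whenever $F$ vanishes on a set of positive measure. This includes every band-limited pulse and every pulse with only positive frequencies.*

*Proof.* A nonzero real-analytic function cannot vanish on a set of positive measure, so (b) applies. ∎

## IV. Proof of Theorem 2

The proof studies the autocorrelation of the gated pulse at large lags, where it is essentially linear in the gate. This shows that the Fourier transform of an ambiguous pulse is meromorphic near $\mathbb R$, which gives (b). For (a) we then locate the poles and examine the leading edge of the pulse. For (c) we show that an ambiguity would force impossibly fast decay. For (d) we read off the gate at the largest lag.

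Throughout, the two pairs have the same trace, and a tilde marks objects built from the second pair. We write $h^\sharp(t)=\overline{h(-t)}$ and $H^*(\omega)=\overline{H(\bar\omega)}$. Besides the Paley–Wiener theorems and Hardy space factorization [14], we use the following classical facts [15], [16].

- **(F1)** (Titchmarsh) If $u,v$ are nonzero, locally integrable and vanish near $-\infty$, then $\inf\operatorname{supp}(u*v)=\inf\operatorname{supp}u+\inf\operatorname{supp}v$.
- **(F2)** The zeros $w$ of the Fourier transform of a nonzero compactly supported function satisfy $\sum|\operatorname{Im}w|/(1+|w|^2)<\infty$. A quotient of two such transforms with no zeros or poles has the form $\kappa e^{a\omega}$.
- **(F3)** Say that a meromorphic function has *minimal type* if, for every $\varepsilon>0$, it is a quotient of entire functions of exponential type at most $\varepsilon$. Its Nevanlinna characteristic is then $o(r)$. If it is not identically zero, it has $o(r)$ zeros and poles in $|\omega|\le r$. If it is entire, it has exponential type zero, and so it is constant if it has no zeros.

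### A. Reduction to ambiguity functions

Normalize $G(-\infty)=\tilde G(-\infty)=1$. Put

$$
c=G(+\infty),\qquad g=G',\qquad \Gamma=\hat g,\qquad y_\tau=f\,G(\cdot-\tau).
$$

The inverse Fourier transform of $Z(\cdot,\tau)$ is $y_\tau*y_\tau^\sharp$. It tends pointwise to $f*f^\sharp$ as $\tau\to\infty$. Hence

$$
f*f^\sharp=\tilde f*\tilde f^\sharp,\qquad |F|=|\tilde F|. \tag{2}
$$

Define the continuous functions

$$
A(x,\xi)=\int f(t+x)\overline{f(t)}\,e^{i\xi t}dt,\qquad
K(x,\xi)=\int\big(G(t+x)\overline{G(t)}-1\big)e^{-i\xi t}dt .
$$

Since $\|G(\cdot+x)-G(\cdot+x')\|_1\le|x-x'|\,\|g\|_1$, the function $K$ is well defined and Lipschitz in $x$. By Fubini's theorem, the integral of $(y_\tau*y_\tau^\sharp-f*f^\sharp)(x)$ against $e^{i\xi\tau}d\tau$ is $A(x,\xi)K(x,\xi)$. Therefore

$$
A(x,\xi)K(x,\xi)=\tilde A(x,\xi)\tilde K(x,\xi). \tag{3}
$$

We shall use two formulas, the second of which is an integration by parts:

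$$
A(x,\xi)=\frac1{2\pi}\int F(\omega)F^*(\omega+\xi)e^{i\omega x}d\omega, \tag{4}
$$

$$
i\xi K(x,\xi)=e^{i\xi x}\int g(t)\overline{G(t-x)}e^{-i\xi t}dt+\int G(t+x)\overline{g(t)}e^{-i\xi t}dt. \tag{5}
$$

Dividing (3) by $x$ and letting $x\to0$ gives

$$
A(0,\xi)\,\widehat{\phi'}(\xi)=\tilde A(0,\xi)\,\widehat{\tilde\phi'}(\xi). \tag{6}
$$

At $\xi=0$ this says $\int\phi'=\int\tilde\phi'$, so $\tilde c=c$.

If both gates decay exponentially, then $\Gamma$, $\tilde\Gamma$, $K(x,\cdot)$ and $\tilde K(x,\cdot)$ are holomorphic in a strip around $\mathbb R$. In that case we put

$$R=\tilde\Gamma/\Gamma .$$

**Lemma 4.** *If both gates decay exponentially, then each of the following implies that the pairs are equivalent:*

1. *$K(x_0,\cdot)=\tilde K(x_0,\cdot)$ for some $x_0\neq0$;*
2. *$\tilde f$ is a constant multiple of $f$;*
3. *$R'/R$ is constant.*

*The first implication also holds for arbitrary gates if both pulses have finite duration.*

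*Proof.* 1) The function $\tilde G/G$ is $x_0$-periodic and tends to $1$ at $-\infty$. Thus $\tilde G=G$, and (3) becomes $(A-\tilde A)K=0$.

For $x\ne0$ we have $K(x,\cdot)\not\equiv0$, since otherwise $G$ would be periodic and hence constant. Both factors are continuous in $\xi$, and under either hypothesis one of them is real-analytic. So $A(x,\cdot)=\tilde A(x,\cdot)$ for $x\neq0$. This gives $f(s)\overline{f(t)}=\tilde f(s)\overline{\tilde f(t)}$ almost everywhere, that is, $\tilde f=e^{i\psi}f$.

2) By (2) the constant has modulus one, so $\tilde A=A$. For small $x_0$ we have $A(x_0,0)\ne0$. Hence $K(x_0,\xi)=\tilde K(x_0,\xi)$ near $\xi=0$, and by analyticity for all $\xi$. Now apply 1.

3) Write $R(\xi)=\kappa e^{a\xi}$. By (2) and (3), $K(x,0)=\tilde K(x,0)$ on an interval $I$ around $0$. Also $\partial_x^2K(x,0)=-(g*g^\sharp)(x)$. Therefore

$$
\int\big(|R|^2-1\big)|\Gamma|^2\,\psi\,d\xi=0
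$$

for every Schwartz function $\psi$ whose spectrum lies in $I$.

Fix such a $\psi$ that is positive almost everywhere. If $\operatorname{Re}a\neq0$, then $|R|^2-1$ changes sign at exactly one point $\xi_1$, and the test function $(\xi-\xi_1)\psi$ gives a contradiction. So $a$ is imaginary, and the test function $\psi$ gives $|\kappa|=1$.

It follows that $\tilde G=\kappa G(\cdot-t_0)+d$ with $t_0\in\mathbb R$ and $d\in\mathbb C$. The range of $\tilde G$ is an arc lying on the unit circles centered at $0$ and at $d$, so $d=0$. After translating the second pair, 1 applies. ∎

### B. Meromorphic continuation and proof of (b)

Let $\mathcal R_c$ consist of the compactly supported functions in $L^2$. Let $\mathcal R_e$ consist of the functions $h$ with $e^{\varepsilon|t|}h\in L^2$ for some $\varepsilon>0$. Both are commutative algebras under convolution and are closed under $\sharp$. They have no zero divisors, because the Fourier transforms of their elements are analytic.

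**Proposition 5.** *Let $\mathcal R=\mathcal R_c$ and let both gates have finite duration, or let $\mathcal R=\mathcal R_e$ and let both gates decay exponentially. If the pairs are not equivalent, there is a nonzero $m\in\mathcal R$ with $m*f\in\mathcal R$ and $m*\tilde f\in\mathcal R$.*

*Proof.* Call $h\in L^2$ *negligible* if $h\mathbf 1_{(0,\infty)}\in\mathcal R$. Convolution with an element of $\mathcal R$ preserves this property. Call $h$ *torsion* if $m*h$ is negligible for some nonzero $m\in\mathcal R$.

Put $v_\tau=f\,g(\cdot-\tau)\in\mathcal R$. Then

$$
-\partial_\tau(y_\tau*y_\tau^\sharp)=v_\tau*y_\tau^\sharp+v_\tau^\sharp*y_\tau .
$$

The functions $y_\tau^\sharp-f^\sharp$ and $y_\tau-cf$ are negligible. So for each $\tau$, modulo negligible functions,

$$
v_\tau*f^\sharp+c\,v_\tau^\sharp*f\equiv\tilde v_\tau*\tilde f^\sharp+c\,\tilde v_\tau^\sharp*\tilde f. \tag{7}
$$

Suppose that no $m$ as in the statement exists. If $m_1*f$ and $m_2*f^\sharp$ are negligible, then $m_1*m_2^\sharp*f\in\mathcal R$, and likewise for $\tilde f$. Hence at least one of the four functions $f^\sharp,\tilde f^\sharp,f,\tilde f$ is not torsion.

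Choose a maximal subfamily of these four that is linearly independent over $\mathcal R$ modulo negligible functions, and let $h_1$ be one of its members. There is a nonzero $m_0\in\mathcal R$ such that, for each of the four functions $h$, the function $m_0*h$ is congruent to a unique $\mathcal R$-combination of the subfamily. Let $\ell(h)$ be the coefficient of $h_1$. Then $\ell(h_1)=m_0\ne0$, and $\ell(h)=0$ if $h$ is torsion.

Convolving (7) with $m_0$ and comparing the coefficients of $h_1$ gives the exact identity

$$
\alpha_1*v_\tau-\alpha_2*\tilde v_\tau=\big(\beta_1*v_\tau-\beta_2*\tilde v_\tau\big)^\sharp\qquad\text{for all }\tau, \tag{8}
$$

where

$$
\alpha_1=\ell(f^\sharp),\quad \alpha_2=\ell(\tilde f^\sharp),\quad \beta_1^\sharp=-c\,\ell(f),\quad \beta_2^\sharp=-c\,\ell(\tilde f).
$$

These coefficients do not depend on $\tau$ and are not all zero. Applying $\sharp$ to (8) exchanges the $\alpha$'s and the $\beta$'s, so we may assume $(\alpha_1,\alpha_2)\neq(0,0)$.

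Let $w_\tau$ be the common value in (8). The left side is concentrated near $\tau$ and the right side near $-\tau$. If $\mathcal R=\mathcal R_c$, this gives $w_\tau=0$ for large $|\tau|$. If $\mathcal R=\mathcal R_e$, both integrals $\int|w_\tau(t)|e^{\varepsilon|t\pm\tau|}dt$ are bounded uniformly in $\tau$ for some $\varepsilon>0$, so $\|w_\tau\|_1=O(e^{-\varepsilon|\tau|})$. In either case, for each real $\omega$ the function $\tau\mapsto e^{i\omega\tau}\hat w_\tau(\omega)$ belongs to $\mathcal R$. With $k_\omega(t)=g(-t)e^{i\omega t}$, this means

$$
\hat\alpha_1(\omega)\,k_\omega*f-\hat\alpha_2(\omega)\,\tilde k_\omega*\tilde f\in\mathcal R. \tag{9}
$$

If $\alpha_2=0$, then (9) makes $f$ and $f^\sharp$ torsion, so $\alpha_1=0$ as well. The converse holds in the same way. Hence $\alpha_1$ and $\alpha_2$ are both nonzero.

Take (9) at two points $\omega_1,\omega_2$ outside the discrete zero set of $\hat\alpha_1\hat\alpha_2$. The determinant $m\in\mathcal R$ of this system satisfies $m*f,\,m*\tilde f\in\mathcal R$, so $m=0$. Since $\hat k_\omega(\nu)=\Gamma(\omega-\nu)$, the equation $\hat m=0$ implies that

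$$R(\omega_1-\nu)/R(\omega_2-\nu)$$

is independent of $\nu$. Taking the logarithmic derivative and varying $\omega_1$ shows that $R'/R$ is constant. By Lemma 4 the pairs are equivalent, a contradiction. ∎

*Proof of (b).* If the pairs are not equivalent, then $F=\widehat{m*f}/\hat m$ is meromorphic in a strip around $\mathbb R$. It has no real poles because it lies in $L^2$. So $F$ is real-analytic, contrary to the hypothesis. ∎

### C. Proof of (a)

Assume that both gates have finite duration and that the pairs are not equivalent. By Proposition 5, $F$ and $\tilde F$ are quotients of transforms of compactly supported functions. They are meromorphic in $\mathbb C$ and have no real poles. Put $\rho=\tilde F/F$. By (2), $\rho^*=1/\rho$.

**Lemma 6.** *The functions $F$ and $\tilde F$ have the same poles. These are simple and lie on one horizontal line. If there are at least two, then $\rho$ has an infinite arithmetic progression of zeros or of poles.*

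*Proof.* Let $g$ and $\tilde g$ be supported in an interval of length $L$. For $x\ge L$, formula (5) reads $i\xi K=e^{i\xi x}\Gamma(\xi)+c\,\Gamma^*(-\xi)$. For real $\xi$ put

$$
\begin{aligned}
\Psi_\xi(\omega)={}&\Gamma(\xi)F(\omega-\xi)F^*(\omega)+c\,\Gamma^*(-\xi)F(\omega)F^*(\omega+\xi)\\
&-\tilde\Gamma(\xi)\tilde F(\omega-\xi)\tilde F^*(\omega)-c\,\tilde\Gamma^*(-\xi)\tilde F(\omega)\tilde F^*(\omega+\xi).
\end{aligned}
$$

By (3) and (4), the inverse transform of $\Psi_\xi\in L^1$ vanishes for $x\ge L$. Since $\Psi_{-\xi}^*=\bar c\,\Psi_\xi$, it also vanishes for $x\le-L$. Hence $\Psi_\xi$ is entire.

Let $\lambda$ be a pole of $F$ or of $\tilde F$. For all real $\xi$ outside a countable set, $\Gamma(\xi)\tilde\Gamma(\xi)\ne0$, and none of $F,\tilde F,F^*,\tilde F^*$ has a zero or a pole at $\lambda+\xi$ or $\lambda+2\xi$. Substituting $\omega=z+\xi$ in $\Psi_\xi$, we find that

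$$
F(z)-\frac{R(\xi)}{\rho(z+\xi)}\,\tilde F(z)
$$

is holomorphic at $z=\lambda$. So $F$ and $\tilde F$ have poles of the same order $k$ at $\lambda$, and $\rho(z+\xi)/\rho(z)-R(\xi)$ vanishes there to order at least $k$. In particular,

$$
R(\xi)=\rho(\lambda+\xi)/\rho(\lambda) \tag{10}
$$

as an identity between meromorphic functions.

If $k\geq2$, we also get $(\rho'/\rho)(\lambda+\xi)=(\rho'/\rho)(\lambda)$. Then $R'/R$ is constant, which Lemma 4 excludes. So $k=1$.

If $\lambda'$ is a second pole, (10) shows that $R(\xi+\lambda'-\lambda)$ is a constant multiple of $R(\xi)$. By (F2) and Lemma 4, $R$ has a zero or a pole. It therefore has a whole progression of them with step $\lambda'-\lambda$, and by (10) so does $\rho$. The summability condition in (F2) forces the step to be real. ∎

Reversing time in both pairs replaces $Z(\omega,\tau)$ by $Z(-\omega,-\tau)$ and exchanges the two half-planes. By Lemma 6 we may therefore assume that $F$ and $\tilde F$ have no poles in the lower half-plane.

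It follows that $f$ and $\tilde f$ vanish near $-\infty$. Indeed, write $F=\hat p/\hat m$ with $p,m\in\mathcal R_c$ supported in $[0,\infty)$. Since $\hat m$ is entire, its inner factor in the lower half-plane is $e^{-it_0\omega}$ times a Blaschke product, and this product divides $\hat p$. Thus $e^{-it_0\omega}F$ is an $H^2$ function divided by an outer function. Its boundary values are in $L^2$, so it belongs to $H^2$ by Smirnov's theorem. The same argument applies to $\tilde F$.

Translate each pair so that $\inf\operatorname{supp}f=\inf\operatorname{supp}\tilde f=0$. Put $b(t)=\bar c\,G(-t)-1$, which vanishes near $-\infty$. After shifting both gates by the same amount, and exchanging the pairs if necessary, we have

$$0=\inf\operatorname{supp}b\le\inf\operatorname{supp}\tilde b .$$

The new pairs still have equal traces and are not equivalent, so Lemma 6 applies to them.

For $s>0$ we have $y_s=c(f+p_s)$, where $p_s(t)=f(t)b(s-t)$ is supported in $[0,s]$. Put

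$$d_s=p_s*f^\sharp-\tilde p_s*\tilde f^\sharp .$$

Equality of the traces and (2) give

$$
d_s+d_s^\sharp=\tilde p_s*\tilde p_s^\sharp-p_s*p_s^\sharp .
$$

Here $d_s$ is supported in $(-\infty,s]$, $d_s^\sharp$ in $[-s,\infty)$, and the right side in $[-s,s]$. With $P_s=\hat p_s$, it follows that

$$
P_sF^*-\tilde P_s\tilde F^*=\hat d_s,\qquad \operatorname{supp}d_s\subset[-s,s]. \tag{11}
$$

*Case 1: for every $\varepsilon>0$ there are $s,s'\in(0,\varepsilon)$ with $P_s\tilde P_{s'}\ne P_{s'}\tilde P_s$.*

Cramer's rule applied to (11) shows that $F$ and $\tilde F$ have minimal type, and hence so does $\rho$. By (F3) and Lemma 6, $F$ and $\tilde F$ have at most one pole. So for some non-real $\lambda$, the function $H=(\omega-\lambda)F$ and its counterpart $\tilde H$ are entire of exponential type zero.

The entire function $(H(\omega)-H(\lambda))/(\omega-\lambda)$ has type zero and lies in $L^2(\mathbb R)$, so it vanishes by the Paley–Wiener theorem. Thus $H$ is constant, and so is $\tilde H$. Then $\tilde f$ is a multiple of $f$, and Lemma 4 gives a contradiction.

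*Case 2: for some $\varepsilon>0$, $P_s\tilde P_{s'}=P_{s'}\tilde P_s$ for all $s,s'\in(0,\varepsilon)$.*

For each $\omega\in\mathbb C$, the function $s\mapsto P_s(\omega)$ is the convolution of $f(t)e^{-i\omega t}$ with $b$. By (F1), it is nonzero for arbitrarily small $s$. Hence there is an entire function $q$ of minimal type with $\tilde P_s=qP_s$ for all $s<\varepsilon$.

If $\inf\operatorname{supp}\tilde b>0$, then $q=0$. Otherwise, the same use of (F1) shows that $q$ has no zeros. In both cases $q$ is constant, by (F3).

Put $h=f-\bar q\tilde f$. Then $d_s=p_s*h^\sharp$ for $s<\varepsilon$, and (11) gives

$$
\int f(t)\overline{h(t+x)}\,b(s-t)\,dt=0\qquad\text{for }0<s<\min(x,\varepsilon).
$$

By (F1), for each $x>0$ we have $f(t)\overline{h(t+x)}=0$ for almost all $t<\min(x,\varepsilon)$. By Fubini's theorem, for almost every $t\in(0,\varepsilon)$ with $f(t)\neq0$, the function $h$ vanishes almost everywhere on $(2t,\infty)$. Such $t$ can be arbitrarily small, so $h=0$. Lemma 4 again gives a contradiction. This proves (a). ∎

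### D. Proof of (c)

By (6), $\tilde A(0,\xi)$ agrees near $\xi=0$ with a meromorphic function. It is bounded on $\mathbb R$, so it is analytic at $0$. It is also a multiple of the characteristic function of the probability density $|\tilde f|^2/\|\tilde f\|_2^2$. A distribution whose characteristic function is analytic at $0$ has an exponential moment [17, Ch. 7]. Hence $\tilde f$ decays exponentially.

Fix $\eta\in(0,1)$ such that $g,\tilde g=O(e^{-3\eta|t|})$ and $e^{5\eta|t|}f,\,e^{5\eta|t|}\tilde f\in L^2$. Then (3)–(5) hold for $|\operatorname{Im}\xi|\le2\eta$, and $e^{\eta|x|}A(\cdot,\xi)$ and $e^{\eta|x|}\tilde A(\cdot,\xi)$ are bounded in $L^2$ there. Since $|G(t)-1|\le Ce^{\eta t}$ for all $t$, formula (5) gives

$$
i\xi e^{-i\xi x}K(x,\xi)=\Gamma(\xi)+O(e^{-\eta x}),\qquad x\ge0,\quad -2\eta<\operatorname{Im}\xi<-\eta,
$$

and likewise for $\tilde K$.

Suppose that the pairs are not equivalent. Put $S=1/R$ and $W=SS''-(S')^2$. By Lemma 4, $W\not\equiv0$. In the strip $-2\eta<\operatorname{Im}\xi<-\eta$, choose a closed disc $|\xi-\xi_0|\le r_0$ on which $\Gamma$, $\tilde\Gamma$ and $W$ have no zeros. By (3), there is $x_0>0$ such that $B=\tilde A-S(\xi)A$ satisfies

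$$
|B(x,\xi)|\le Ce^{-\eta x}|A(x,\xi)|,\qquad x\ge x_0,\quad|\xi-\xi_0|\le r_0. \tag{12}
$$

We show that $B$ in turn controls $A$, so that (12) can be iterated. Define

$$
N(\sigma,r)=e^{\sigma x_0}+\sup_{|\xi-\xi_0|\le r}\big\|e^{\sigma x}A(x,\xi)\big\|_{L^2(0,\infty)},
$$

and note that $N(0,r_0)<\infty$.

**Lemma 7.** *There is a constant $C$ such that, whenever $\sigma\ge\eta/2$, $0<\delta\le\eta/4$ and $0\le r\le r_0-4\delta$,*

$$
N(\sigma,r)\le C\delta^{-2}N(\sigma-\eta/2,\;r+4\delta).
$$

*Proof.* We may assume that $N_1=N(\sigma-\eta/2,r+4\delta)$ is finite. By (12), the function

$$E(\omega,\nu)=\int B(x,\nu-\omega)e^{-i\omega x}dx$$

is holomorphic on the convex domain

$$
U=\{(\omega,\nu):-\eta<\operatorname{Im}\omega<\sigma+\eta/2,\ \ |\nu-\omega-\xi_0|<r+4\delta\}.
$$

Its $L^2$ norm is at most $CN_1$ on every line in $U$ along which $\operatorname{Im}\omega$ and $\nu-\omega$ are constant.

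Let $\Phi(\omega,\nu)=F(\omega)F^*(\nu)$, which is entire, and write $S$ for $S(\nu-\omega)$. By (4), $S\Phi+E=\tilde F(\omega)\tilde F^*(\nu)$ on the part of $U$ where $|\operatorname{Im}\omega|<\eta$. The operator

$$\mathcal Du=u\,u_{\omega\nu}-u_\omega u_\nu$$

annihilates every product of a function of $\omega$ and a function of $\nu$. By analytic continuation, $\mathcal D(S\Phi+E)=0$ throughout $U$. Also $\mathcal D(S\Phi)=-W(\nu-\omega)\Phi^2$. Therefore

$$
W\Phi^2=S\Phi E_{\omega\nu}+E(S\Phi)_{\omega\nu}-(S\Phi)_\omega E_\nu-(S\Phi)_\nu E_\omega+\mathcal DE. \tag{13}
$$

Take $z=(\omega,\omega+\xi)$ with $0\le\operatorname{Im}\omega\le\sigma$ and $|\xi-\xi_0|\le r$. The open polydisc of radius $2\delta$ about $z$ lies in $U$. Let $\mu(t)$ be the maximum of $|\Phi|$ on the closed polydisc of radius $t$ about $z$, and let $\epsilon$ be the maximum of $|E|$ on the one of radius $\delta$. Cauchy's estimates and (13) give, for $0\le t<t'\le\delta$,

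$$
\mu(t)^2\le \frac{C\epsilon\,(\mu(t')+\epsilon)}{(t'-t)^{2}},\qquad\text{and hence}\qquad \mu(t)\le\frac{\mu(t')}8+\frac{C\epsilon}{(t'-t)^{2}}.
$$

The constants depend only on bounds for $S$ and $1/W$ on the fixed disc. Iterating along $t_k=\delta(1-2^{-k})$ yields $|\Phi(z)|\le C\delta^{-2}\epsilon$.

By the mean value inequality, $\epsilon^2$ is at most $16$ times the average of $|E|^2$ over the polydisc of radius $2\delta$. Integrating in $\operatorname{Re}\omega$, we find that $\Phi(\omega,\omega+\xi)$ has $L^2$ norm at most $C\delta^{-2}N_1$ on every horizontal line with $0\le\operatorname{Im}\omega\le\sigma$. The Paley–Wiener theorem for a strip and (4) give $\|e^{\sigma x}A(\cdot,\xi)\|_2\le C\delta^{-2}N_1$. Finally, $e^{\sigma x_0}\le CN_1$. ∎

Apply Lemma 7 $n$ times with $\delta=r_0/(4n)$. For large $n$ this gives $N(n\eta/2,0)\le(Cn^2)^n$. So $u=A(\cdot,\xi_0)$ satisfies

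$$
\|u\|_{L^2(X,\infty)}\le\big(Cn^2e^{-\eta X/2}\big)^n .
$$

With $n=\lfloor e^{\eta X/8}\rfloor$, the right side is $O(\exp(-e^{\eta X/8}))$.

By (4) and the decay of $F$, the function $u$ is entire and bounded on every horizontal strip. In particular $u'$ is bounded on $\mathbb R$, so $|u(X)|^3\le C\|u\|^2_{L^2(X,\infty)}$. Hence $\log|u(X)|\le-\frac12e^{\eta X/8}$ for large $X$.

On the other hand, a nonzero bounded holomorphic function on the strip $0<\operatorname{Im}x<8\pi/\eta$ has a logarithm that is integrable against harmonic measure, which gives

$$
\int\big|\log|u(x)|\big|\,e^{-\eta|x|/8}dx<\infty .
$$

Thus $u\equiv0$. By (4), $F(\omega)F^*(\omega+\xi_0)\equiv0$, which is impossible. This proves (c). ∎

### E. Proof of (d)

By (2) and (F1), the convex hulls of the supports of $f$ and $\tilde f$ have the same length $T$. Translate the pairs so that both hulls are $[0,T]$. By Lemma 4 it suffices to prove $K(T,\xi)=\tilde K(T,\xi)$ for each real $\xi$.

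For discrete signals, the extreme lag of a correlation consists of a single term. Extreme terms of this kind start the recursions in discrete proofs such as [7]. Here the pulse may vanish or oscillate arbitrarily at its endpoints. We replace the single term by a Laplace transform, evaluated at points chosen in the spirit of the Wiman–Valiron method [18].

Fix $\xi$, and put $h(s)=A(T-s,\xi)$ and $k(s)=K(T-s,\xi)$. Then $kh=\tilde k\tilde h$ by (3). Let $P$ and $Q$ be the Laplace transforms of $f(T-t)$ and $\overline{f(t)}$. They are entire and bounded for $\operatorname{Re}z\ge0$, and

$$
\Phi(z):=\int_0^{2T}h(s)e^{-zs}ds=P(z)Q(z-i\xi),\qquad PQ=\tilde P\tilde Q. \tag{14}
$$

The second identity is (2).

Let $M(\sigma)$ be the maximum of $\max(|\Phi|,|\tilde\Phi|)$ on the line $\operatorname{Re}z=\sigma$, and let $m=\log M$. By the three lines theorem, $m$ is convex. It tends to $-\infty$, so it is strictly decreasing. Moreover $m(\sigma)=o(\sigma)$. Otherwise $e^{\beta z}\Phi$ would be bounded in the right half-plane for some $\beta>0$, and $h$ would vanish on $[0,\beta]$, contrary to (F1).

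**Lemma 8.** *After possibly exchanging the pairs, there are points $z_n$ with $\sigma_n=\operatorname{Re}z_n\to\infty$ such that $|\Phi(z_n)|=M(\sigma_n)$ and $\tilde\Phi(z_n)/\Phi(z_n)\to1$.*

*Proof.* Put $\theta_n=4(m(0)-m(n))/n^2$, so that $n\theta_n\to0$. Let $\sigma_n$ maximize $m(\sigma)-\theta_n(\sigma-n)^2$ over $\sigma\ge0$. Comparison with $\sigma=n$ gives $|\sigma_n-n|\le n/2$. For $|r|\le n/2$ we have

$$
m(\sigma_n+r)\le m(\sigma_n)+2\theta_n(\sigma_n-n)r+\theta_nr^2. \tag{15}
$$

Choose $z_n$ at which $M(\sigma_n)$ is attained. Passing to a subsequence and exchanging the pairs if necessary, we have $|\Phi(z_n)|=M(\sigma_n)$.

Let $\nu(r)$ count the zeros of $\Phi$ within distance $r$ of $z_n$. In Jensen's formula the linear term of (15) averages to zero, so $\int_0^r\nu(t)\,dt/t\le\theta_nr^2/2$ for $r\le n/2$. Hence $\nu(r)\le4\theta_nr^2$ for $r\le n/6$. Summing over the zeros $w$ of $\Phi$,

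$$
\sum_{|w-z_n|\le n/6}\frac1{|w-z_n|}\le2n\theta_n\to0 .
$$

Consider entire functions $H$ that are bounded in the right half-plane. Call $H$ *tame* if $\log|H(z_n)|=o(n)$ and, for some $\delta\in(0,\frac12)$, the sum of $1/|w-z_n|$ over its zeros within distance $\delta n$ of $z_n$ tends to $0$. We have shown that $\Phi$ is tame. Since the factors are bounded, a product of two such functions is tame exactly when both factors are.

If $H$ is tame and $\zeta$ is a fixed imaginary number, then

$$
H(z_n+\zeta)/H(z_n)\to1. \tag{16}
$$

To see this, normalize $|H|\le1$. In the disc of radius $r=\delta n$, factor $H(z_n+\cdot)$ into a finite Blaschke product with zeros $w_j$ and a zero-free function $H_0$ with $|H_0|\le1$. The Blaschke product contributes

$$\prod_j\frac{1-\zeta/w_j}{1-\zeta\bar w_j/r^2}$$

to the ratio, and this tends to $1$ because $\sum_j1/|w_j|\to0$. The Borel–Carathéodory inequality gives

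$$
\left|\log\frac{H_0(\zeta)}{H_0(0)}\right|\le\frac{2|\zeta|}{r-|\zeta|}\log\frac1{|H(z_n)|}\to0 .
$$

This proves (16). The distance from $z_n$ to the zeros of $H$ tends to infinity, so $H(\cdot+\zeta)$ is also tame, with $\delta/2$ in place of $\delta$.

Now use (14). Since $\Phi$ is tame, so are $P$ and $Q$. Hence $\tilde P\tilde Q=PQ$ is tame, and therefore so is $\tilde Q$. By (16),

$$
\frac{\tilde\Phi(z_n)}{\Phi(z_n)}=\frac{\tilde Q(z_n-i\xi)}{\tilde Q(z_n)}\cdot\frac{Q(z_n)}{Q(z_n-i\xi)}\to1 . \qquad ∎
$$

Let $\chi$ be a smooth compactly supported function equal to $1$ on $[-1,1]$, and put $k_\varepsilon(s)=(k(s)-k(0))\chi(s/\varepsilon)$. Since $k$ is Lipschitz,

$$
\|\hat k_\varepsilon\|_1\le C\|k_\varepsilon\|_2^{1/2}\|k_\varepsilon'\|_2^{1/2}=O(\varepsilon).
$$

Fourier inversion then gives

$$
\int k_\varepsilon(s)h(s)e^{-z_ns}ds=\frac1{2\pi}\int\hat k_\varepsilon(\omega)\Phi(z_n-i\omega)\,d\omega=O\big(\varepsilon M(\sigma_n)\big).
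$$

The remainder $k-k(0)-k_\varepsilon$ vanishes on $[0,\varepsilon]$. Its contribution is $O(e^{-\varepsilon\sigma_n})$, which is $o(M(\sigma_n))$ because $m(\sigma)=o(\sigma)$. The same estimates hold for $\tilde k\tilde h$. Since $\varepsilon$ is arbitrary, the Laplace transform of $kh=\tilde k\tilde h$ at $z_n$ gives

$$
k(0)\Phi(z_n)-\tilde k(0)\tilde\Phi(z_n)=o\big(M(\sigma_n)\big).
$$

By Lemma 8, $k(0)=\tilde k(0)$. This proves (d) and completes the proof of Theorem 2. ∎

## V. Discussion

We have shown that, for laser fields of finite duration, the FROG CRAB trace determines every pulse and its gate up to trivial ambiguities. The same conclusion holds for fields with infinite tails and three broad classes of pulses. The proofs rely on a feature that blind FROG lacks. A phase gate tends to nonzero constants, so at large lags the undisturbed part of the pulse serves as a reference wave for the modulated part.

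Theorem 2 compares pairs within the stated classes, and those classes do not exhaust all pairs. For example, it does not cover a hyperbolic secant pulse together with a field of infinite duration. We do not know whether uniqueness holds for all $f\in L^2$ and all gates. By Proposition 1, the condition $\phi'\in L^1$ cannot simply be dropped.

The result concerns exact data at all delays. It would be valuable to find stability estimates and to determine how sparsely the delay can be sampled. Another natural problem is the streaking model without the central momentum approximation, in which the gate depends on $\omega$. The third-harmonic and polarization-gating models mentioned in [6] have gates that decay at infinity, and they are not covered by our arguments.

## Appendix

### Proof of Proposition 1

Let $Y(\omega,\tau)$ be the integral in (1). The first operation multiplies $Y$ by $e^{i(\psi_1+\psi_2)}$, and the second multiplies it by $e^{-i\omega t_0}$.

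If $G$ is Lipschitz and $2\pi/\Omega$-periodic, its Fourier series $\sum_nG_ne^{in\Omega t}$ converges absolutely, and

$$
Y(\omega,\tau)=\sum_nG_ne^{-in\Omega\tau}F(\omega-n\Omega).
$$

Multiplying $F$ by an $\Omega$-periodic function of modulus one multiplies $Y$ by the same function. In each case $|Y|$ is unchanged. ∎

## References

[1] R. Beinert and G. Plonka, "Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes," *J. Fourier Anal. Appl.*, vol. 21, pp. 1169–1198, 2015.

[2] R. Trebino, *Frequency-Resolved Optical Gating: The Measurement of Ultrashort Laser Pulses*. Kluwer, 2000.

[3] Y. Mairesse and F. Quéré, "Frequency-resolved optical gating for complete reconstruction of attosecond bursts," *Phys. Rev. A*, vol. 71, 011401(R), 2005.

[4] J. Gagnon, E. Goulielmakis, and V. S. Yakovlev, "The accurate FROG characterization of attosecond pulses from streaking measurements," *Appl. Phys. B*, vol. 92, pp. 25–32, 2008.

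[5] B. Seifert, H. Stolz, and M. Tasche, "Nontrivial ambiguities for blind frequency-resolved optical gating and the problem of uniqueness," *J. Opt. Soc. Am. B*, vol. 21, pp. 1089–1097, 2004.

[6] T. Bendory, P. Sidorenko, and Y. C. Eldar, "On the uniqueness of FROG methods," *IEEE Signal Process. Lett.*, vol. 24, pp. 722–726, 2017.

[7] T. Bendory, D. Edidin, and Y. C. Eldar, "On signal reconstruction from FROG measurements," *Appl. Comput. Harmon. Anal.*, vol. 48, pp. 1030–1044, 2020.

[8] Y. Li, Y. Ma, and D. Han, "FROG-measurement based phase retrieval for analytic signals," arXiv:2103.08660, 2021.

[9] S. Pinilla, "Convex phase retrieval for frequency-resolved optical gating," arXiv:2612.33739, 2026.

[10] T. Bendory, D. Edidin, and Y. C. Eldar, "Blind phaseless short-time Fourier transform recovery," *IEEE Trans. Inf. Theory*, vol. 66, pp. 3232–3241, 2020.

[11] T. Bendory, C.-Y. Cheng, and D. Edidin, "Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform," *J. Fourier Anal. Appl.*, vol. 29, 2023.

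[12] A. Fannjiang and P. Chen, "Blind ptychography: uniqueness and ambiguities," *Inverse Problems*, vol. 36, 045005, 2020.

[13] J. M. Rodenburg and R. H. T. Bates, "The theory of super-resolution electron microscopy via Wigner-distribution deconvolution," *Phil. Trans. R. Soc. Lond. A*, vol. 339, pp. 521–553, 1992.

[14] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

[15] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.

[16] W. K. Hayman, *Meromorphic Functions*. Clarendon Press, 1964.

[17] E. Lukacs, *Characteristic Functions*, 2nd ed. Griffin, 1970.

[18] W. K. Hayman, "The local growth of power series: a survey of the Wiman–Valiron method," *Canad. Math. Bull.*, vol. 17, pp. 317–358, 1974.
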